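# A RANDOMIZED PARALLEL EXTRAGRADIENT METHOD WITH OPTIMAL ERGODIC COMPLEXITY FOR LIPSCHITZ-TYPE EQUILIBRIUM SYSTEMS IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ pseudomonotone, Lipschitz-type equilibrium problems in a Hadamard space, convex in the second variable, with a common solution within distance $D$ of the starting point. A self-adaptive randomized method computes a list of points on which every problem has average residual at most $\varepsilon D$. For monotone problems, the geodesic mean of the list is an approximate Minty solution of all of them. Apart from a bounded number of step size reductions per problem, the method makes $O(m\varepsilon^{-2/3}+\varepsilon^{-2})$ extragradient steps in expectation, against $m\varepsilon^{-2}$ for the farthest-element rule. With $p\le m$ processors it takes $O(m\varepsilon^{-2/3}/p+\varepsilon^{-2})$ rounds. For $m\ge2$ and small $\varepsilon$, both bounds are optimal up to absolute constants in the worst case over Hadamard spaces. The method also removes all logarithmic factors from the known oracle complexity of minimizing the maximum of $m$ Lipschitz convex functions in Euclidean space.

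2020 Mathematics Subject Classification. 47J25; 65K15; 68Q25; 90C33.

Key words and phrases. extragradient method; Hadamard spaces; equilibrium problem; randomized method; oracle complexity.

## 1. Introduction

Let $(\mathcal H,d)$ be a Hadamard space, and let $\Upsilon_1,\dots,\Upsilon_m:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal. We study the system of equilibrium problems

$$\text{find } x\in\mathcal H \text{ such that } \Upsilon_i(x,h)\ge0\quad\forall\,h\in\mathcal H,\ i=1,\dots,m, \tag{1}$$

and write $\Omega$ for its solution set. A closed convex constraint set is itself a Hadamard space, so constraints are included. Special cases are convex feasibility, common minimizers and common saddle points.

For $m=1$, the extragradient method of Tran *et al.* [18] solves two strongly convex subproblems per step. Khatibzadeh and Mohebbi [13] carried it over to Hadamard spaces, and Aremu *et al.* [2] made its step size self-adaptive there. For several bifunctions, Hieu *et al.* [12] make all $m$ steps in parallel and keep the farthest result. Abass [1] recently combined this rule with an averaging step of golden ratio type.

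**Algorithm 1.1.** (*Parallel extragradient method with golden ratio* [1].) *Given $\varphi>1$, compute*

$$\begin{cases}u_t=\frac{\varphi-1}{\varphi}w_t\oplus\frac1\varphi u_{t-1},\\ v_t^i=\arg\min_h\{\Upsilon_i(u_t,h)+\frac1{2\mu_t}d^2(u_t,h)\},& i=1,\dots,m,\\ w_{t+1}^i=\arg\min_h\{\Upsilon_i(v_t^i,h)+\frac1{2\mu_t}d^2(u_t,h)\},& i=1,\dots,m.\end{cases}$$

*Let $w_{t+1}$ be the point $w^i_{t+1}$ farthest from $u_t$, and update $\mu_t$ adaptively.*

The averaging is meant to accelerate the method, but [1] studies only $\Delta$-convergence. The usual Fejér estimate gives relative accuracy $\varepsilon$ after $O(\varepsilon^{-2})$ iterations, hence after $O(m\varepsilon^{-2})$ extragradient steps. We ask how much of this work is necessary, and what parallel processors can save.

Nearly sharp answers are known for minimizing the maximum of $m$ Lipschitz convex functions on a Euclidean space. Carmon *et al.* [6] proved the lower bound $\Omega(m\varepsilon^{-2/3}+\varepsilon^{-2})$. The best upper bound that we know of, due to Asi *et al.* [3, Theorem 4], is

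$$O\Big(\big[m(\varepsilon^{-1}\log m)^{2/3}+\varepsilon^{-2}\big]\log^2\varepsilon^{-1}\Big). \tag{2}$$

Its proof smooths the objective, applies Monteiro–Svaiter acceleration and uses nearly unbiased estimates of proximal points. Problem (1) has no objective, and a Hadamard space has no linear structure, so another approach is needed.

Our contributions are as follows. In items 1–3 the bifunctions satisfy conditions (B1), (B3), (B4) of Section 2, and $\Omega\neq\emptyset$.

1. We give a method with expected cost $O(m\varepsilon^{-2/3}+\varepsilon^{-2})$, apart from step size reductions. It needs neither the Lipschitz-type constant nor the distance to $\Omega$ (Theorem 3.5). Accuracy is ergodic: it is measured by average residuals for pseudomonotone problems, and by the Minty inequality near the mean point for monotone ones.
2. For $m\ge2$, $p\le m$ processors and small $\varepsilon$, we show that the worst-case number of rounds needed for this accuracy is $\Theta(m\varepsilon^{-2/3}/p+\varepsilon^{-2})$ (Theorems 3.5 and 4.3). Thus no choice of $\varphi$ improves the order of Algorithm 1.1, while $\lceil m\varepsilon^{4/3}\rceil$ processors are as fast, in order, as $m$. Deterministic methods need $\Omega(m/\varepsilon)$ oracle calls.
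3. For monotone problems and a known distance bound, we find one point at which all $m$ residuals are small, in $O(m\varepsilon^{-2/3}+\varepsilon^{-4})$ expected steps (Theorem 3.7). This is optimal when $m\ge\varepsilon^{-10/3}$.
4. We improve (2) to $O(m\varepsilon^{-2/3}+\varepsilon^{-2})$, which matches the lower bound of [6] up to a constant. With proximal steps in place of subgradients, the bound holds in every Hadamard space (Corollary 3.9).

The exponent $2/3$ arises without momentum. Take $D=1$. Cheap random steps keep a weighted mean of the residuals below $\varepsilon$. A residual larger than $B$ can be found and removed only $B^{-2}$ times. Once all residuals are below $B$, about $B/\varepsilon$ changes of the weights balance their averages. The choice $B=\varepsilon^{1/3}$ equates the two counts.

This balance is the width reduction idea of Christiano *et al.* [7]. Reweighting of constraints is used in [8,17], inverse-power barriers in [5], the farthest element of a sample in [10], and full passes at random times in [14]. Our lower bounds adapt the hidden chain of [6], the adversary of [19], and the idea of hiding a solution in negative curvature [9,11].

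Section 2 collects preliminaries and defines the accuracy measures. Section 3 contains the algorithm, its analysis and its consequences. Section 4 gives the examples that prove optimality.

## 2. Preliminaries

For $\theta\in[0,1]$, let $\theta x\oplus(1-\theta)y$ be the point of the geodesic $[x,y]$ at distance $\theta d(x,y)$ from $y$. A Hadamard space is a complete geodesic space in which

$$d^2(\theta x\oplus(1-\theta)y,z)\le\theta d^2(x,z)+(1-\theta)d^2(y,z)-\theta(1-\theta)d^2(x,y). \tag{3}$$

We use the following standard facts from [4]. The metric is jointly convex. Finite metric trees and finite $\ell^2$-products of Hadamard spaces are Hadamard spaces. A nonempty closed convex set $C$ has a nearest point map $\Pi_C$, and $d(\cdot,C)$ is convex.

The *mean* of a list $z_1,\dots,z_N$ is $\bar z=\bar z_N$, where $\bar z_1=z_1$ and $\bar z_j=\frac1jz_j\oplus\frac{j-1}j\bar z_{j-1}$. Induction on $N$ gives the first lemma.

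**Lemma 2.1.** *If $g$ is convex, then $g(\bar z)\le\frac1N\sum_jg(z_j)$. For two lists of length $N$, $d(\bar z,\bar y)\le\frac1N\sum_jd(z_j,y_j)$.*

**Lemma 2.2.** [4, Chapter 2] *Let $g:\mathcal H\to\mathbb R$ be convex and lower semicontinuous, and let $\mu>0$. Then $g+\frac1{2\mu}d^2(u,\cdot)$ has a unique minimizer $w$, and*

$$2\mu[g(w)-g(h)]\le d^2(u,h)-d^2(u,w)-d^2(w,h)\quad\forall\,h\in\mathcal H.$$

A bounded sequence $\Delta$-converges to $x$ if $x$ is the asymptotic center of each of its subsequences.

**Lemma 2.3.** [4, Chapter 3] *Let $S\ne\emptyset$. Suppose that $d(x_n,q)$ is nonincreasing for each $q\in S$, and that every $\Delta$-limit of a subsequence of $\{x_n\}$ lies in $S$. Then $\{x_n\}$ $\Delta$-converges to a point of $S$.*

We consider the following conditions on a bifunction $\Upsilon$:

(B1) $\Upsilon(x,\cdot)$ is convex and lower semicontinuous for each $x$;

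(B2) $\Upsilon(\cdot,y)$ is $\Delta$-upper semicontinuous for each $y$;

(B3) $\Upsilon(x,y)+\Upsilon(y,z)\ge\Upsilon(x,z)-\frac L2[d^2(x,y)+d^2(y,z)]$ for all $x,y,z$;

(B4) $\Upsilon$ is pseudomonotone: $\Upsilon(x,y)\ge0$ implies $\Upsilon(y,x)\le0$.

The constant $L>0$ is common to all the $\Upsilon_i$. Condition (B2) is needed only for Corollary 3.8. We call $\Upsilon$ *monotone* if $\Upsilon(x,y)+\Upsilon(y,x)\le0$ for all $x,y$.

Fix a starting point $u_0$, a point $q\in\Omega$, a positive number $D\ge d(u_0,q)$ and an initial step size $\mu_0>0$. Put $\lambda=\min\{\mu_0,1/(4L)\}$ and

$$\operatorname{prox}^i_\mu(v,u)=\arg\min_h\Big\{\Upsilon_i(v,h)+\frac1{2\mu}d^2(u,h)\Big\},\qquad R_i(x)=d\big(x,\operatorname{prox}^i_\lambda(x,x)\big).$$

By Lemma 2.2, the *residual* $R_i(x)$ vanishes exactly when $x$ solves the $i$th problem.

**Definition 2.4.** Let $\delta>0$.

(i) A list $z_1,\dots,z_N$ is a *$\delta$-solution on average* if $\frac1N\sum_jR_i(z_j)\le\delta$ for every $i$.

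(ii) A point $x$ is a *weak $\delta$-solution* if for every $i$ there is $y_i$ with $d(x,y_i)\le\delta$ and

$$\lambda\Upsilon_i(h,y_i)\le\delta\,\big(2D+d(u_0,h)\big)\quad\forall\,h\in\mathcal H.$$

Part (ii) is the Minty gap criterion that is customary for monotone problems [15]. It allows a displacement $\delta$ because $\Upsilon_i(h,\cdot)$ need not be continuous. If these functions are $G$-Lipschitz, then (ii) gives $\Upsilon_i(h,x)\le\delta\,[G+(2D+d(u_0,h))/\lambda]$ for all $i$ and $h$.

**Lemma 2.5.** *Assume (B1) and (B3). Let $x,y\in\mathcal H$ and $h=\operatorname{prox}^i_\lambda(x,x)$. Then*

(i) *$R_i(x)\le d(x,\operatorname{prox}^i_\mu(x,x))$ for $\mu\ge\lambda$;*

(ii) *$\frac34R_i^2(x)\le d^2(x,y)+2\lambda\Upsilon_i(h,y)$.*

*Proof.* (i) Let $\mu>\lambda$ and $v=\operatorname{prox}^i_\mu(x,x)$. Compare $h$ with $v$ in the two minimization problems and add the inequalities. This gives $(\frac1\lambda-\frac1\mu)(d^2(x,h)-d^2(x,v))\le0$.

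(ii) By (B3) and Lemma 2.2,

$$\begin{aligned}2\lambda\Upsilon_i(h,y)&\ge2\lambda[\Upsilon_i(x,y)-\Upsilon_i(x,h)]-\lambda L[d^2(x,h)+d^2(h,y)]\\&\ge(1-\lambda L)[d^2(x,h)+d^2(h,y)]-d^2(x,y),\end{aligned}$$

and $\lambda L\le\frac14$. □

## 3. Main results

Each bifunction keeps its own step size $\mu_i$, initially equal to $\mu_0$. An *extragradient step for $i$ at $u$* computes

$$v=\operatorname{prox}^i_{\mu_i}(u,u),\qquad w=\operatorname{prox}^i_{\mu_i}(v,u),\qquad r=\sqrt{\tfrac12[d^2(u,v)+d^2(v,w)]}.$$

It returns $(v,w,r)$ if

$$2\mu_i[\Upsilon_i(u,w)-\Upsilon_i(u,v)-\Upsilon_i(v,w)]\le r^2. \tag{4}$$

Otherwise the trial is rejected, $\mu_i$ is halved, and the computation is repeated. By (B3), the test (4) holds whenever $\mu_i\le1/(2L)$. Hence $\mu_i\ge\lambda$ at all times, and at most $m\log_2(\mu_0/\lambda)$ trials are rejected in a whole run.

The algorithm gives each problem a *slack* $s_i$, which bounds the residual it may still accumulate. Problems with little slack are sampled more often.

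**Algorithm 3.1.** *Randomized parallel extragradient method.*

**Initialization:** *Choose $\delta>0$ and $p\in\{1,\dots,m\}$. Put $\eta=\delta/4$, $k=1$ and $t=0$.*

**Step 1:** *Start phase $k$ with $B=2^k\eta$, $s_1=\dots=s_m=B$, $E=0$ and an empty list.*

**Step 2:** *With probability $p/m$, call the iteration full and put $I_t=\{1,\dots,m\}$. Otherwise let $I_t$ consist of $p$ indices drawn independently from the distribution*

$$\pi_i=\frac12\,\frac{s_i^{-2}}{\sum_ls_l^{-2}}+\frac12\,\frac{s_i^{-3}}{\sum_ls_l^{-3}}.$$

**Step 3:** *For each $i\in I_t$, make an extragradient step at $u_t$, obtaining $(v_t^i,w_t^i,r_t^i)$.*

**Step 4:** *Choose $i_t\in I_t$ with the largest $r^i_t$. Put $\rho_t=r_t^{i_t}$ and $u_{t+1}=w_t^{i_t}$. Add $\hat\rho_t^{\,2}$ to $E$, where $\hat\rho_t=\min\{\rho_t,B\}$.*

**Step 5:** *If the iteration is full and*

$$r_t^i\le\frac{s_i}2\ \text{ for all } i,\qquad 6\sum_is_i^{-3}r_t^i\le\eta\sum_is_i^{-3}, \tag{5}$$

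*append $u_t$ to the list and replace each $s_i$ by $s_i+\eta-r_t^i$. If the list has $2^k$ points, stop and return it.*

**Step 6:** *Increase $t$ by one. If $E\ge8^k\eta^2$, increase $k$ by one and go to Step 1. Otherwise go to Step 2.*

**Lemma 3.2.** *Under (B1), (B3) and (B4), an extragradient step for $i$ at $u$ satisfies*

(i) *$d^2(w,q)\le d^2(u,q)-r^2$ for every $q\in\Omega$;*

(ii) *$R_i(u)\le d(u,v)\le2r$;*

(iii) *$-\lambda\Upsilon_i(v,h)\le2r\,d(u,h)$ for every $h\in\mathcal H$.*

*Proof.* Lemma 2.2 gives

$$\begin{aligned}2\mu_i[\Upsilon_i(v,w)-\Upsilon_i(v,h)]&\le d^2(u,h)-d^2(u,w)-d^2(w,h),\\2\mu_i[\Upsilon_i(u,v)-\Upsilon_i(u,w)]&\le d^2(u,w)-2r^2.\end{aligned}$$

Adding these two inequalities and (4), we obtain

$$-2\mu_i\Upsilon_i(v,h)\le d^2(u,h)-d^2(w,h)-r^2. \tag{6}$$

By (B4), $\Upsilon_i(v,q)\le0$, which proves (i). Since $d(u,v)+d(v,w)\le2r$, Lemma 2.5(i) gives (ii), and also $d(u,w)\le2r$. The inequality $a^2-b^2\le2a(a-b)$ then bounds the right side of (6) by $4r\,d(u,h)$. As $\lambda\le\mu_i$, (iii) follows. □

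For $i\notin I_t$, let $r_t^i$ be the number that the step would have returned. The next two lemmas use only that the $r_t^i$ are nonnegative and are determined by the history $\mathcal F_t$ preceding the choice of $I_t$. We will later apply them to other kinds of steps.

**Lemma 3.3.** *Throughout each phase,*

$$2\eta\le s_i\le2B,\qquad\sum_is_i^{-2}\le\frac m{B^2},\qquad\pi_i\ge\frac{B^2}{2ms_i^2}\ge\frac1{8m}. \tag{7}$$

*If the list $u_{t_1},\dots,u_{t_N}$ is returned, then $\frac1N\sum_jr^i_{t_j}\le2\eta$ for every $i$.*

*Proof.* Initially $s_i=B\ge2\eta$. An update produces a slack of at least $s_i/2+\eta\ge2\eta$. A phase has at most $2^k$ updates, each adding at most $\eta$, so $s_i\le2B$.

For $a,b\in[0,\frac12]$ we have

$$(1+a-b)^{-2}\le1-a+6b,$$

because the left side is convex and the inequality holds at the four corners of the square. At an update, take $a=\eta/s_i$ and $b=r_t^i/s_i$ to get

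$$(s_i+\eta-r_t^i)^{-2}\le s_i^{-2}+(6r_t^i-\eta)s_i^{-3}.$$

By (5), the sum $\sum_is_i^{-2}$ does not increase. This proves the second part of (7), and the third follows from the definition of $\pi_i$.

At termination $B=N\eta$, so $0<s_i=2N\eta-\sum_jr_{t_j}^i$. □

**Lemma 3.4.** *Let $\eta\le D$, and suppose that $\sum_t\hat\rho_t^{\,2}\le D^2$ on every run. Then the expected number of iterations is at most*

$$72\Big(\frac D\eta\Big)^2+132\,\frac mp\Big(\frac D\eta\Big)^{2/3}.$$

*This remains true if runs may be interrupted at the end of an iteration.*

*Proof.* Let $E_k$ be the total added to $E$ in phase $k$. Then

$$\sum_kE_k\le D^2,\qquad E_k\le8^k\eta^2+4^k\eta^2\le2\cdot8^k\eta^2. \tag{8}$$

Phase $k$ can start only if $8^{k-1}\eta^2\le D^2$. Hence, over the phases that occur,

$$2^k\le2(D/\eta)^{2/3},\qquad\sum_k2^k\le4(D/\eta)^{2/3}. \tag{9}$$

Call iteration $t$ *good* if (5) holds, whether or not the iteration is full, and *bad* otherwise. This is determined by $\mathcal F_t$. A good iteration appends a point with conditional probability $p/m$, and phase $k$ appends at most $2^k$ points. By (9), the expected number of good iterations is at most $4\frac mp(D/\eta)^{2/3}$.

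We claim that a bad iteration in phase $k$ satisfies

$$c_k\,\mathbb E[\hat\rho_t^{\,2}\mid\mathcal F_t]\ge1,\qquad\text{where } c_k=\frac{72}{\eta^2}+\frac{16m}{p\,4^k\eta^2}. \tag{10}$$

Suppose first that $r_t^i>s_i/2$ for some $i$. This index lies in $I_t$ with probability at least $1-(1-\pi_i)^p\ge\frac12\min\{1,p\pi_i\}$. In that event $\hat\rho_t\ge s_i/2$, since $s_i\le2B$. By (7),

$$\mathbb E[\hat\rho_t^{\,2}\mid\mathcal F_t]\ge\frac{s_i^2}8\min\Big\{1,\frac{pB^2}{2ms_i^2}\Big\}\ge\min\Big\{\frac{\eta^2}2,\frac{pB^2}{16m}\Big\}\ge\frac1{c_k}.$$

Otherwise $r_t^i\le s_i/2\le B$ for all $i$, so $\hat\rho_t=\rho_t$, and the second part of (5) fails. Jensen's inequality gives

$$\mathbb E[\hat\rho_t^{\,2}\mid\mathcal F_t]\ge\sum_i\pi_i(r_t^i)^2\ge\frac12\Big(\frac{\sum_is_i^{-3}r_t^i}{\sum_is_i^{-3}}\Big)^2\ge\frac{\eta^2}{72}\ge\frac1{c_k}.$$

This proves (10).

Sum (10) over the bad iterations and take expectations. By (8) and (9), their expected number is at most

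$$\mathbb E\sum_kc_kE_k\le\frac{72D^2}{\eta^2}+\frac{32m}p\,\mathbb E\sum_k2^k\le72\Big(\frac D\eta\Big)^2+128\,\frac mp\Big(\frac D\eta\Big)^{2/3}.$$

Adding the good iterations completes the proof. □

**Theorem 3.5.** *Let $\Upsilon_1,\dots,\Upsilon_m$ satisfy (B1), (B3) and (B4), and have a common solution $q$ with $d(u_0,q)\le D$. Let $\delta=\varepsilon D$, where $0<\varepsilon\le1$. Then Algorithm 3.1 stops almost surely, and the following hold.*

(i) *The returned list is a $\delta$-solution on average.*

(ii) *If the $\Upsilon_i$ are monotone, the mean of the list is a weak $\delta$-solution.*

(iii) *The expected number of iterations is at most*

$$1152\,\varepsilon^{-2}+333\,\frac mp\,\varepsilon^{-2/3}.$$

*The expected number of batches of at most $p$ simultaneous extragradient steps is at most twice this bound. At most $m\log_2(\mu_0/\lambda)$ further trials are rejected.*

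*Proof.* By Lemma 3.2(i), $d(u_t,q)\le D$ for all $t$, and $\sum_t\rho_t^2\le D^2$. Lemma 3.4 with $\eta=\varepsilon D/4$ gives the bound on iterations, and hence termination. Given $\mathcal F_t$, the expected number of batches in iteration $t$ is $1-\frac pm+\frac pm\lceil\frac mp\rceil\le2$. This proves (iii).

Part (i) follows from Lemmas 3.2(ii) and 3.3, since $4\eta=\delta$.

For (ii), let $x$ be the mean of the points $u_{t_j}$ and $y_i$ the mean of the points $v^i_{t_j}$. Lemmas 2.1, 3.2(ii) and 3.3 give $d(x,y_i)\le4\eta=\delta$. By Lemma 2.1, monotonicity and Lemma 3.2(iii),

$$\lambda\Upsilon_i(h,y_i)\le-\frac\lambda N\sum_j\Upsilon_i(v^i_{t_j},h)\le\frac2N\sum_jr^i_{t_j}\,d(u_{t_j},h)\le\delta\,\big(2D+d(u_0,h)\big),$$

because $d(u_{t_j},u_0)\le2D$. □

**Remark 3.6.** For $p=\lceil m\varepsilon^{4/3}\rceil$, the method makes $O(m\varepsilon^{-2/3}+\varepsilon^{-2})$ steps in $O(\varepsilon^{-2})$ batches, in expectation. The output is always correct; randomness affects only the running time. If $\mu_0\le1/(4L)$, no trial is rejected.

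We next obtain one point at which every residual is small. The proof uses a convex combination like that of Algorithm 1.1, with an adaptive ratio.

**Theorem 3.7.** *Under the assumptions of Theorem 3.5, suppose that the $\Upsilon_i$ are monotone and that $D$ is known. Then a point $x$ with $\max_iR_i(x)\le\varepsilon D$ can be computed with $O(m\varepsilon^{-2/3}+\varepsilon^{-4})$ extragradient steps in expectation and at most $m\log_2(\mu_0/\lambda)$ rejected trials.*

*Proof.* Put $\eta=\varepsilon D/9$ and $\tau=\eta^2/D\le\eta$. Define a *long step for $i$ at $u$* as follows. Start with $z=u$ and $A=0$, and make an extragradient step at $z$, obtaining $(v,w,r)$. If $r\le\tau$, return the triple $(v,z,\sqrt A)$. Otherwise add $r^2$ to $A$, let $z$ be the point of $[u,w]$ at distance $\min\{\sqrt A,d(u,w)\}$ from $u$, and repeat.

We claim that at all times

$$d(u,z)\le\sqrt A,\qquad d^2(z,q)\le d^2(u,q)-A. \tag{11}$$

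After $A$ is increased, Lemma 3.2(i) gives $d^2(w,q)\le d^2(u,q)-A$. This settles the case $d(u,w)\le\sqrt A$. Otherwise let $\theta=\sqrt A/d(u,w)$. Then $\theta d^2(u,w)\ge A$, and (3) yields

$$d^2(z,q)\le d^2(u,q)-\theta A-\theta(1-\theta)d^2(u,w)\le d^2(u,q)-A.$$

This proves (11). In particular, a long step terminates, after at most $1+A/\tau^2$ extragradient steps.

Run Algorithm 3.1 with this $\eta$, with $p=1$, and with long steps in Step 3. By (11), $\sum_t\rho_t^2\le D^2$, so Lemmas 3.3 and 3.4 apply. Since $1/m\le8\pi_i$, the conditional expected number of extragradient steps in iteration $t$ is at most

$$\sum_i\Big(\frac1m+\pi_i\Big)\Big(1+\frac{(r_t^i)^2}{\tau^2}\Big)\le2+\frac9{\tau^2}\,\mathbb E[\rho_t^2\mid\mathcal F_t].$$

The expected total is therefore $O(m\varepsilon^{-2/3}+\varepsilon^{-2})+9D^2/\tau^2$, as asserted.

Define $x$ and $y_i$ as in the proof of Theorem 3.5. By (11) and Lemma 3.2(ii), $d(u_t,v_t^i)\le r_t^i+2\tau$. Hence $d(x,y_i)\le4\eta$. Lemma 3.2(iii), applied to the last extragradient step of each long step, gives as before

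$$\lambda\Upsilon_i(h,y_i)\le2\tau\big(D+d(q,h)\big)\quad\forall\,h\in\mathcal H.$$

Take $h=\operatorname{prox}^i_\lambda(x,x)$. Since $d(x,q)\le D$, we have $d(q,h)\le D+R_i(x)$. Lemma 2.5(ii) now gives $\frac34R_i^2(x)\le24\eta^2+4\eta R_i(x)$. Thus $R_i(x)\le9\eta=\varepsilon D$. □

We give two consequences.

**Corollary 3.8.** *Assume (B1)–(B4) and $\Omega\ne\emptyset$. Let $x_0\in\mathcal H$, and let $\delta_n>0$ tend to $0$. Let $x_n$ be the first point of the list returned by Algorithm 3.1, started at $x_{n-1}$ with tolerance $\delta_n$. Then, almost surely, $\{x_n\}$ $\Delta$-converges to a point of $\Omega$.*

*Proof.* By Lemma 3.2(i), $d(x_n,q)$ is nonincreasing for each $q\in\Omega$. So one number $D\ge\sup_n\delta_n$ serves for all the runs. When $x_n$ was appended, all slacks were equal to $B$. By (5) and (9), the steps made at $x_n$ had $r\le B/2\le\delta_n^{1/3}D^{2/3}$.

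By Lemma 3.2, the corresponding points $v_n^i$ satisfy $d(x_n,v_n^i)\to0$ and $\liminf_n\Upsilon_i(v_n^i,h)\ge0$ for each $h$. If a subsequence of $\{x_n\}$ $\Delta$-converges to $\bar q$, so does the same subsequence of $\{v_n^i\}$. Then (B2) gives $\bar q\in\Omega$, and Lemma 2.3 applies. □

**Corollary 3.9.** *Let $f_1,\dots,f_m:\mathcal H\to\mathbb R$ be convex and $G$-Lipschitz, and let $F=\max_if_i$ have a minimizer $q$ with $d(u_0,q)\le D$. Suppose that $G$ and $D$ are known and $0<\varepsilon\le1$. Then a point $x$ with $F(x)-F(q)\le\varepsilon GD$ can be computed using, in expectation, $O(m\varepsilon^{-2/3}+\varepsilon^{-2})$ values and $O(\varepsilon^{-2})$ proximal steps of individual functions $f_i$.*

*If $\mathcal H$ is a closed convex subset of a Hilbert space, projected subgradient steps, with subgradients of norm at most $G$, may replace the proximal steps.*

*Proof.* Fix a level $\ell$. We use steps of Polyak type [16]. For $i$ and $u$, put $r=(f_i(u)-\ell)_+/G$ and $\mu=r/G$. Let $w$ minimize $f_i+\frac1{2\mu}d^2(u,\cdot)$, with $w=u$ if $r=0$. If $F(q)\le\ell$ and $r>0$, then $f_i(w)-f_i(q)\ge G(r-d(u,w))$, and Lemma 2.2 gives

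$$d^2(w,q)\le d^2(u,q)-d^2(u,w)-2r\big(r-d(u,w)\big)\le d^2(u,q)-r^2.$$

In the Hilbert case, take $w=\Pi_{\mathcal H}(u-\mu g)$ for a subgradient $g$ of $f_i$ at $u$. Expanding the square gives the same bound $d^2(u,q)-r^2$.

Run Algorithm 3.1 with these steps, with some $\eta\le D$ and $p=\lceil m(\eta/D)^{4/3}\rceil$. Only the point $w_t^{i_t}$ has to be computed in each iteration. Interrupt the run as soon as $\sum_t\hat\rho_t^{\,2}>D^2$. An interruption certifies that $F(q)>\ell$. Otherwise, by Lemmas 2.1 and 3.3, the mean $x$ of the returned list satisfies $F(x)\le\ell+2G\eta$.

In both cases (9) holds, so $B\le2D$ and $\sum_t\hat\rho_t^{\,2}\le5D^2$. Lemma 3.4, with $3D$ in place of $D$, gives $O((D/\eta)^2)$ iterations in expectation. Each uses at most $2p$ values in expectation, for a total of $O(m(D/\eta)^{2/3}+(D/\eta)^2)$.

Now maintain an interval $[a,b]$ containing $F(q)$ and a point $x$ with $F(x)\le b$. Start from $x=u_0$, $b=F(u_0)$ and $a=b-GD$. A run with $\ell=a+(b-a)/3$ and $\eta=(b-a)/(6G)$ removes either the lower or the upper third of the interval. Stop when $b-a\le\varepsilon GD$. The values of $\eta$ decrease geometrically and stay above $\varepsilon D/6$, so the costs sum to the stated bounds. □

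## 4. Worst-case examples

A *call* $(i,\mu,v,u)$ returns $\operatorname{prox}^i_\mu(v,u)$ and $\Upsilon_i(v,u)$, for arbitrary points $u,v$ and any $\mu>0$. One extragradient trial takes at most five calls. A *round* consists of at most $p$ simultaneous calls. Algorithms know $\mathcal H$, $u_0$ and all the parameters, and any other computation is free.

Our examples are compact spaces of diameter at most $3D$. They contain closed convex sets $C_1,\dots,C_m$ with a common point $q$ such that $d(u_0,q)=D$. Put

$$\Upsilon_i(x,y)=\frac{3D}\lambda\,[d(y,C_i)-d(x,C_i)]. \tag{12}$$

These bifunctions are monotone and satisfy (B1)–(B4) for every $L>0$. The point $\operatorname{prox}^i_\mu(v,u)$ lies on $[u,\Pi_{C_i}u]$, at distance $\min\{3D\mu/\lambda,d(u,C_i)\}$ from $u$. Hence $R_i=d(\cdot,C_i)$, and a call can be answered by two *queries* $(i,x)\mapsto\Pi_{C_i}x$.

Taking $h=q$ in Definition 2.4(ii) shows that a weak $\delta$-solution $x$ has $d(x,C_i)\le2\delta$ for all $i$. As a one-point list, it is a $2\delta$-solution on average.

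Given a probability vector $\nu$, call a point $z$ *far* if $\sum_i\nu_id(z,C_i)\ge4\delta$. By Markov's inequality,

$$\text{at most half of the points of a } 2\delta\text{-solution on average are far.} \tag{13}$$

In both examples, $K,b\ge2$ are integers and $a=D/\sqrt K$.

**Example 4.1.** Let $\mathcal T$ be the rooted tree of depth $K$ in which each inner vertex has $b$ children and each edge has length $D/K$. Put $\mathcal H=\mathcal T\times[0,a]$ and $u_0=(\text{root},0)$. For a path $\gamma:[0,D]\to\mathcal T$ from the root to a leaf, let

$$C_1=\mathcal T\times\{0\},\qquad C_2=\{(\gamma(s),\,a-as/D):0\le s\le D\},\qquad C_i=\mathcal H\quad(i>2).$$

The set $C_2$ is a geodesic segment, and $q=(\gamma(D),0)$.

For $z=(x,y)$, let $\gamma(\sigma)$ be the point of $\gamma$ nearest to $x$, and put $o=d(x,\gamma(\sigma))$. The squared distance from $z$ to the point of $C_2$ with parameter $s$ is

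$$(o+|s-\sigma|)^2+(y-a+as/D)^2. \tag{14}$$

For $s>\sigma$, half of its derivative is at least $s-\sigma-a^2/D$. So the parameter of $\Pi_{C_2}z$ depends only on $(\sigma,o,y)$ and is at most $\sigma+D/K$.

By (14), $d((x,0),C_2)$ is at least the planar distance from $(\sigma,0)$ to the line through $(0,a)$ and $(D,0)$. If $\sigma\le D/2$, this gives

$$d(z,C_1)+d(z,C_2)\ge d((x,0),C_2)\ge\frac{a(1-\sigma/D)}{\sqrt{1+a^2/D^2}}\ge\frac a3. \tag{15}$$

**Example 4.2.** Let $S$ be a star with $b$ legs of length $a$. Put $\mathcal H=S^K$, and let every coordinate of $u_0$ be the center. Choose one leg in each factor, and identify the product of the chosen legs with the cube $Q=[0,a]^K$.

Let $\theta_l(x)$ be the distance from $x_l$ to the center, with a plus sign on the chosen leg and a minus sign elsewhere. Then $d(x,y)=\|\theta(x)-y\|$ for $y\in Q$. With the convention $\theta_0=y_0=a$, put

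$$C(J)=\{y\in Q:\ y_{l-1}\le y_l\ \text{ for all } l\in J\},\qquad J\subset\{1,\dots,K\}.$$

All these sets contain $q=(a,\dots,a)$. They have two properties.

(a) *If $j\notin J$ and $\theta_l(x)\le0$ for all $l\ge j$, then $\Pi_{C(J)}x$ is determined by $x$, the first $j-1$ chosen legs and $J\cap[1,j-1]$.* Indeed, no constraint links the coordinates below $j$ to the others. For the others, the center is feasible and optimal.

(b) *We have $\sum_{l\in J}(\theta_{l-1}-\theta_l)_+\le2\sqrt{|J|}\,d(x,C(J))$. If $\theta_K\le0$, then $\sum_{l=1}^K(\theta_{l-1}-\theta_l)_+\ge a$.* For $y\in C(J)$ and $l\in J$, the $l$th term is at most $|\theta_{l-1}-y_{l-1}|+|\theta_l-y_l|$. The first claim follows by the Cauchy–Schwarz inequality, and the second by telescoping.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $p\ge1$, $0<\varepsilon\le c$ and $\delta=\varepsilon D$. Say that an algorithm succeeds if it returns a $\delta$-solution on average or a weak $\delta$-solution.*

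(i) *On some compact Hadamard space, a randomized algorithm that succeeds within $n$ rounds with probability at least $\frac12$ on every system (12) must have*

$$n\ge c\Big(\varepsilon^{-2}+\frac mp\,\varepsilon^{-2/3}\Big).$$

(ii) *On some compact Hadamard space, a deterministic algorithm that succeeds on every system (12) needs at least $cm/\varepsilon$ calls in the worst case.*

*Proof.* (i) We choose the instance at random. Let $Z$ be a uniformly chosen point of the output list. By (13), the assumed success probability implies that $Z$ is not far with probability at least $\frac14$. We prove the two terms separately, and then use the example that gives the larger one.

*The term $\varepsilon^{-2}$.* Use Example 4.1 with $K=\lfloor(24\varepsilon)^{-2}\rfloor$, $b=16(pK+1)$, $\nu_1=\nu_2=\frac12$ and a uniformly random path $\gamma$. By (15), every point with $\sigma\le D/2$ is far.

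Suppose that $n\le K/2$, and regard $Z$ as a query of round $n+1$. Call a query of round $j$ *lucky* if $\sigma>(j-1)D/K$. Consider a simulated run in which $\sigma$ and $o$ are computed, in round $j$, from the first $j-1$ edges of $\gamma$ only. Its answers in round $j$ depend only on the first $j$ edges. Hence its queries in round $j$ are chosen independently of the $j$th branching of $\gamma$, and each is lucky with probability at most $1/b$.

The true and simulated runs agree until the first lucky query, and there are at most $pK+1$ queries. So $Z$ is far with probability at least $\frac{15}{16}$, a contradiction. Thus $n>K/2$.

*The term $m\varepsilon^{-2/3}/p$.* Use Example 4.2 with $K=\lfloor(8\varepsilon)^{-2/3}\rfloor$ and $b=16K(mK+1)$. For small $c$ we have $K\ge24$. Choose the legs and indices $i_1,\dots,i_K\in\{1,\dots,m\}$ independently and uniformly. Put

$$J_i=\{l:i_l=i\},\qquad C_i=C(J_i),\qquad\nu_i=|J_i|/K.$$

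If $\theta_K(z)\le0$, then $z$ is far, because (b) gives

$$\sum_i\nu_id(z,C_i)\ge\frac1K\sum_{l=1}^Kd\big(z,C(\{l\})\big)\ge\frac a{2K}\ge4\delta.$$

Let $m'=\lfloor m/2\rfloor$, and suppose that there are at most $m'K/4$ queries. The simulation keeps a stage number $j$, initially $1$. On receiving $(i,x)$, it increases $j$ as long as $j\le K$ and $i_j=i$. Then $j\notin J_i$, and it answers as in (a), as though $\theta_l(x)\le0$ for all $l\ge j$.

Call a query, or the point $Z$, *lucky* if it has $\theta_l>0$ for some $l$ not smaller than the stage number at its arrival. In the simulation the point is independent of those legs, so it is lucky with probability at most $K/b$. With probability at least $\frac{15}{16}$, nothing is lucky and the two runs agree.

The simulated answers do not depend on $i_j$ until stage $j$ ends. Call this stage *short* if $i_j$ is among the first $m'$ indices compared with it. Given the legs, $i_1,\dots,i_{j-1}$ and the random choices of the algorithm, this has probability at most $m'/m\le\frac12$.

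A completed stage that is not short answers at least $m'$ queries. Completing all $K$ stages therefore requires at least $3K/4$ short ones. By the Azuma–Hoeffding inequality, this has probability at most $e^{-K/8}\le\frac1{16}$. Hence $\theta_K(Z)\le0$ with probability at least $\frac78$, a contradiction. Thus $2pn>m'K/4$.

(ii) Use Example 4.2 with $K=\lfloor1/(16\varepsilon)\rfloor$, $b=m'K+3$ and uniform $\nu$. Suppose that there are at most $m'K$ queries. Adding dummy queries if necessary, divide them into $K$ consecutive stages of length $m'$.

Put $j\in J_i$ exactly when $i$ is not queried in stage $j$, and let $C_i=C(J_i)$. At the end of stage $j$, choose the $j$th leg among those that no query has entered so far. By (a), all answers are consistent with the final instance. The last leg can be chosen after the output is known. At least three legs are then available, so we can ensure that $\theta_K\le0$ for at least two thirds of the output list.

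Each $l$ belongs to at least $m/2$ of the sets $J_i$. By (b), every point $z$ with $\theta_K(z)\le0$ satisfies

$$\frac1m\sum_id(z,C_i)\ge\frac a{4\sqrt K}=\frac D{4K}\ge4\delta.$$

This contradicts (13). Hence more than $m'K/2$ calls are needed. □

## 5. Conclusion

For consistent Lipschitz-type systems of $m\ge2$ equilibrium problems, we determined the randomized complexity of ergodic accuracy up to absolute constants. For small $\varepsilon$ it is $\Theta(m\varepsilon^{-2/3}/p+\varepsilon^{-2})$ rounds with $p\le m$ processors. This holds for average residuals in the pseudomonotone case and for weak solutions in the monotone case. The count of iterations uses only the Fejér inequality, which is why it also gives the exact order for minimizing a maximum of Lipschitz convex functions.

The lower bounds concern the worst Hadamard space, and a particular space may admit faster methods. We have not determined the exact deterministic complexity. Nor have we determined the cost of making all residuals small at a single point, except for monotone systems with $m\ge\varepsilon^{-10/3}$.
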